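\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,hyperref,enumerate,parskip}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sep}{\,\|\,}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mirror Mean-Field Langevin at the Query Complexity of Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
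Mirror descent minimizes a $G$-Lipschitz convex function to accuracy $\lambda$ with $O(G^2\Theta/\lambda^2)$ queries in any norm and dimension, where $\Theta$ is the range of the mirror map. We show that, up to dimension-free logarithms, the same number of stochastic value queries suffices to sample the Gibbs measure at temperature $\lambda$ to high accuracy, on any convex body and without a warm start. The proof combines a discretization of mirror Langevin dynamics that needs no smoothness or self-concordance with a mirror log-Sobolev inequality for all log-concave measures. For entropy-regularized mean-field optimization we obtain a cost per particle that is independent of the dimension, assuming only a one-particle mirror log-Sobolev or Poincar\'e inequality. A second algorithm handles relatively strongly convex potentials from a cold start. It yields private convex optimization in every norm with the value-query complexity of the Euclidean case.
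\end{abstract}

\section{Introduction}
We consider the minimization of
\begin{equation}\label{eq:L}
\cL(\mu):=F(\mu)+\lambda\,\KL(\mu\sep\nu)
\end{equation}
over probability measures on a convex set $\X\subseteq\R^d$, where $F$ is linearly convex and $\nu$ is a known reference measure. For uniform $\nu$, this is the problem for which Gu and Kim \cite{GK} introduced the mirror mean-field Langevin dynamics (MMFLD). It includes moment matching and the training of wide two-layer networks with constrained weights.

When $F(\mu)=\int f\,d\mu$, the task is to sample from $e^{-f/\lambda}\nu$, and optimization supplies a benchmark. Suppose $f$ is convex and $G$-Lipschitz in some norm, and $\X$ carries a $1$-strongly convex function with range $\Theta$. Then mirror descent reaches accuracy $\lambda$ with $O(G^2\Theta/\lambda^2)$ stochastic subgradients \cite{NY}. Neither the dimension nor any higher derivative enters this bound.

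The mirror Langevin dynamics (MLD) has an equally simple theory in continuous time \cite{ZPFP,CLLMRS}, but its discretizations do not. Ahn and Chewi \cite{AC} treat nonsmooth convex potentials at a cost polynomial in the inverse accuracy. The high-accuracy methods of \cite{SWW,CCRZ} require smooth potentials and self-concordant mirror maps, and their cost is at least linear in $d$. Dimension-free high-accuracy bounds are known in Euclidean geometry \cite{GLL}. Their non-Euclidean counterparts use mirror maps that are log-Laplace transforms, and reach the Euclidean rate only from a warm start \cite{LLT,GST}.

These difficulties carry over to nonlinear $F$. Gu and Kim prove that MMFLD converges linearly under a uniform mirror log-Sobolev inequality (LSI). Their discrete guarantee \cite[Theorem 4.2]{GK} also uses smoothness, self-concordance and an LSI for the whole particle system. Its bias grows linearly in $d$ and exponentially in the diameter of $\nabla\phi(\X)$, which is infinite when the mirror map $\phi$ is a barrier. They leave the mirror Poincar\'e setting open. Appendix \ref{app:related} discusses further work.

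\subsection{Contributions}
\begin{itemize}
\item We discretize MLD with $\Ot(1+G^2/\alpha)$ stochastic value queries, where $G$ is the relative Lipschitz constant of the potential and $\alpha$ is the mirror LSI constant (Theorem \ref{thm:filter}). No convexity, smoothness, curvature bound or warm start is needed.
\item We prove a mirror LSI for all log-concave measures (Theorem \ref{thm:lsi}). This gives the mirror descent rate for sampling in every norm (Corollary \ref{cor:md}). Neither query bound can be improved in general, apart from logarithms.
\item For self-concordant $\phi$, we simulate MLD for a nonsmooth potential to high accuracy (Theorem \ref{thm:sim}). As a consequence, the value-query bound for private optimization that \cite{GST} obtain in $\ell_p$ under a warm-start assumption holds unconditionally and in every norm (Corollary \ref{cor:dp}).
\item We solve \eqref{eq:L} with $N$ particles, up to the usual $O(1/N)$ error, using $\Ot(1+G^2/(\lambda^2\alpha))$ queries per particle. The result extends to the mirror Poincar\'e setting (Theorem \ref{thm:mf}).
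\end{itemize}
As in \cite{AC,GK,CCRZ}, we count queries to the objective, and assume that diffusions which do not involve the objective can be simulated exactly. We do not bound arithmetic cost.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a general norm and $\|\cdot\|_*$ for its dual. Unless stated otherwise, $c,C>0$ are universal constants. The symbol $\Ot$ hides logarithms of the displayed parameters and of the inverse accuracy. Query counts are in expectation, and $\varepsilon\in(0,1/2)$.

\section{Preliminaries}
\subsection{Mirror Langevin Dynamics}
Let $\X$ be open and convex, and let $\phi\in C^\infty(\X)$ satisfy $\nabla^2\phi\succ0$. Put $\Gamma(g):=\ip{\nabla g}{[\nabla^2\phi]^{-1}\nabla g}$. The MLD with potential $V$ is
\begin{equation}\label{eq:mld}
Y_t=\nabla\phi(X_t),\qquad dY_t=-\nabla V(X_t)\,dt+\sqrt{2\nabla^2\phi(X_t)}\,dB_t.
\end{equation}
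It is the reversible diffusion with Dirichlet form $\int\Gamma(g)e^{-V}$. We absorb $\lambda$ into the potential until Section \ref{sec:mf}.

\begin{assumption}[Reference diffusion]\label{as:ref}
The probability measure $\nu=e^{-r}$ has $r\in C^\infty(\X)$, and the MLD with potential $r$ does not explode. We denote its semigroup by $P_t$.
\end{assumption}
This holds whenever $\X$ is bounded, $\nu$ is uniform and $|\nabla\phi|\to\infty$ at the boundary (Lemma \ref{lem:explode}).

\begin{assumption}[Stochastic value oracle]\label{as:oracle}
We have $f=\E_\xi f_\xi$, where each $f_\xi$ is locally Lipschitz and $\Gamma(f_\xi)\le G^2$ a.e. A query at $(x,y)$ returns $f_\xi(y)-f_\xi(x)$ for a fresh $\xi$.
\end{assumption}

A measure $\pi$ satisfies the \emph{mirror LSI}, respectively the \emph{mirror Poincar\'e inequality}, with constant $\alpha$ if for all smooth $g$,
\[
\Ent_\pi(g^2)\le\frac2\alpha\int\Gamma(g)\,d\pi,\qquad\text{respectively}\qquad\Var_\pi(g)\le\frac1\alpha\int\Gamma(g)\,d\pi.
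\]
The first inequality implies the second.

\subsection{Mean-Field Optimization}
Write $F'(\mu)$ for the first variation of $F$. The proximal Gibbs distribution of $\mu$ is $\hat\mu\propto e^{-F'(\mu)/\lambda}\nu$ \cite{NWS,Chizat}.

\begin{assumption}\label{as:F}
$F$ is linearly convex, and $F$ and $F'$ are bounded. Whenever $\mu+t(\delta_y-\delta_x)$ is a probability measure,
\[
F(\mu+t(\delta_y-\delta_x))\le F(\mu)+t\big(F'(\mu)(y)-F'(\mu)(x)\big)+C_Ft^2/2.
\]
\end{assumption}
For a two-layer network with an $L$-smooth convex loss and neurons bounded by $R$, one may take $C_F=4LR^2$. The activation need not be differentiable.

For $\mathbf X\in\X^N$, let $\mu_{\mathbf X}$ be its empirical measure. Following \cite{Nit,GK}, we judge a law $\mu^{(N)}$ on $\X^N$ by comparing $\cL_*:=\inf\cL$ with
\[
\tfrac1N\cL^{(N)}(\mu^{(N)}):=\E_{\mathbf X\sim\mu^{(N)}}F(\mu_{\mathbf X})+\tfrac\lambda N\KL(\mu^{(N)}\sep\nu^{\otimes N}).
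\]

\section{Dimension-Free Discretization of MLD}
\subsection{Obtaining the Discretized Dynamics}
Our target is $\pi\propto e^{-f}\nu$. A Metropolis filter applied to $P_h$ would preserve $\pi$. Without a curvature bound, however, it can stall at points from which $P_h$ almost always increases $f$ by a large amount. Algorithm \ref{alg:filter} avoids this by clipping the increments of $f$. Clipping breaks reversibility, but only on moves that change the potential by a large amount. We show that these moves form an operator of exponentially small norm on $L^2(\pi)$, even though they may be likely from some points.

\begin{algorithm}[h]
\caption{One step of the clipped filter from $x$}\label{alg:filter}
\begin{algorithmic}[1]
\STATE Draw $y\sim P_h(x,\cdot)$ and $J\sim\mathrm{Poisson}(1)$.
\STATE Make $J$ queries at $(x,y)$. Clip the answers to $[-1,1]$ to obtain $W_1,\dots,W_J$.
\STATE Move to $y$ with probability $\frac12\prod_{j=1}^J\frac{1-W_j}2$. Otherwise stay at $x$.
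\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:filter}
Suppose Assumptions \ref{as:ref} and \ref{as:oracle} hold. Let $\kappa=G^2/\alpha$ and $\iota=\log((2+\kappa)/\varepsilon)$. For a step size $h\asymp1/(G^2\iota)$, the law $\mu_n$ after $n$ steps of Algorithm \ref{alg:filter} satisfies $\chi^2(\mu_n\sep\pi)\le\varepsilon$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\pi$ satisfies the mirror LSI with constant $\alpha$, $\mu_0=\nu$, and $n\ge C(1+\kappa)\iota^2$.
\item $\pi$ satisfies the mirror Poincar\'e inequality with constant $\alpha$, and $n\ge C(1+\kappa)\iota\,[\iota+\log(1+\chi^2(\mu_0\sep\pi))]$.
\end{enumerate}
Each step makes one query in expectation.
\end{theorem}
The proof is in Appendix \ref{app:filter}.

\subsection{Log-Concave Targets}
Strong convexity of $\phi$ makes $\Gamma$ small. This helps with Assumption \ref{as:oracle} but works against the mirror LSI, which therefore does not follow from a Euclidean LSI. The next result, proved in Appendix \ref{app:lsi}, reconciles the two requirements.

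\begin{theorem}\label{thm:lsi}
Let $\pi$ be any log-concave probability density on $\X$.
\begin{enumerate}[(i)]
\item If $\ip{\nabla\phi(x)-\nabla\phi(y)}{x-y}\le D$ on $\X\times\X$, then $\pi$ satisfies the mirror LSI with constant $c/D$.
\item If $\X$ is the relative interior of the simplex or spectraplex, and $\phi$ is $\sum_ix_i\log x_i$ or $\Tr(x\log x)$, then $\pi$ satisfies the mirror LSI with constant $1/2$.
\end{enumerate}
\end{theorem}

\begin{assumption}[Mirror descent setup]\label{as:md}
$K\subset\R^d$ is a convex body, and $\psi:K\to[0,\Theta]$ is $1$-strongly convex with respect to a norm $\|\cdot\|$.
\end{assumption}

\begin{corollary}\label{cor:md}
Under Assumption \ref{as:md}, let $\nu$ be a known log-concave density on $K$. Let $f=\E f_\xi$ be convex, with each $f_\xi$ $G$-Lipschitz in $\|\cdot\|$. Then $\pi\propto e^{-f}\nu$ can be sampled to total variation error $\varepsilon$ with
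\[
O\Big((1+G^2\Theta)\log^2\frac{2+G^2\Theta}{\varepsilon}\Big)\quad\text{value queries.}
\]
On the simplex or spectraplex, with uniform $\nu$ and the $\ell_1$ or trace norm, $\Theta$ may be replaced by $1$.
\end{corollary}

The next proposition shows that the linear dependence on $\kappa$ and on $G^2\Theta$ is necessary. Bounds of this type appear in \cite{GLL,CBL}. Appendix \ref{app:md} proves both the corollary and the proposition.

\begin{proposition}\label{prop:lower}
Let $G\ge C$. In each setting below, sampling to total variation error $1/10$ requires $cG^2$ queries.
\begin{enumerate}[(i)]
\item $\nu=N(0,I_d)$ with $d\ge CG^2$, $f$ is linear with $|\nabla f|=G$, and values are exact.
\item $\nu$ is uniform on $[-1,1]$, each $f_\xi$ is linear and $G$-Lipschitz, and a query reveals all of $f_\xi$.
\end{enumerate}
\end{proposition}

\section{Relatively Strongly Convex Potentials}
If $V-\alpha\phi$ is convex, then $e^{-V}$ satisfies the mirror Poincar\'e inequality by the Brascamp--Lieb inequality, but the mirror LSI can fail \cite{BL}. Theorem \ref{thm:filter}(ii) then pays for a cold start, as does the sampler of \cite{GST}. The diffusion itself forgets a cold start exponentially fast, so we simulate it instead.

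\subsection{Simulating the Diffusion}
\begin{assumption}[Self-concordance]\label{as:sc}
$\X$ is bounded, $\phi\to\infty$ at $\partial\X$, and $|\nabla^3\phi[v,v,v]|\le2M\,\nabla^2\phi[v,v]^{3/2}$. Moreover $V=\E V_\xi$, with $V_\xi$ locally Lipschitz and $\Gamma(V_\xi)\le G^2$. A \emph{directional query} at $(x,v)$ returns $\ip{\nabla V_\xi(x)}v$ for a fresh $\xi$.
\end{assumption}

\begin{theorem}\label{thm:sim}
Under Assumption \ref{as:sc}, for any $X_0=x_0$ and $T>0$, the law of $X_T$ in \eqref{eq:mld} can be sampled to total variation error $\varepsilon$ with
\[
O\Big(\big(1+TG^2+TGM\sqrt d\,\big)\log\frac{2+T(G^2+M^2d)}\varepsilon\Big)\quad\text{directional queries.}
\]
\end{theorem}
The algorithm is given in Appendix \ref{app:sim}. It proposes a driftless path and accepts the endpoint with a weight built from the Duhamel series. Only the endpoint has to have the correct law, so derivatives can be placed on the transition kernel rather than on $\nabla V$.

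\begin{theorem}\label{thm:sc}
Suppose Assumption \ref{as:sc} holds and $V-\alpha\phi$ is convex for some $\alpha>0$. Let $\pi\propto e^{-V}$ and $D_0=\E_{Z\sim\pi}D_\phi(Z,x_0)$, where $D_\phi$ is the Bregman divergence. Starting from $x_0$, one can sample $\pi$ to total variation error $\varepsilon$ with $\Ot(1+(G^2+GM\sqrt d)/\alpha)$ directional queries. The dependence on $\alpha D_0$ is polylogarithmic.
\end{theorem}
The proof is in Appendix \ref{app:sc}. For comparison, the bound of \cite[Section 5]{CCRZ} assumes relative $\beta$-smoothness and is governed by $(\beta+2GM)d+G^2$.

\subsection{Application to Private Optimization}
Theorem \ref{thm:sc} applies in every norm because of the following barrier.

\begin{lemma}\label{lem:barrier}
Under Assumption \ref{as:md}, there is a barrier $\phi$ on $\operatorname{int}K$ with $M=1$ and $\Gamma(\phi)\le2d$ that is $a$-strongly convex in $\|\cdot\|$, where $a=d/(2\Theta)$. If each $f_\xi$ is convex and $G$-Lipschitz in $\|\cdot\|$, then $e^{-f-\phi}$ can be sampled to total variation error $\varepsilon$ with $\Ot(G^2/a+d)$ value queries.
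\end{lemma}

\begin{corollary}\label{cor:dp}
Under Assumption \ref{as:md}, suppose we are given $n$ i.i.d.\ convex losses on $K$ that are $G$-Lipschitz in $\|\cdot\|$. For $\varepsilon,\delta\in(0,1/2)$, there is an $(\varepsilon,\delta)$-differentially private algorithm with expected excess population risk
\[
O\Big(G\sqrt\Theta\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big)\Big)
\]
that evaluates individual losses $\min\{n^2\varepsilon^2,nd\}\cdot\operatorname{polylog}(nd/\delta)$ times.
\end{corollary}
The risk bound is that of \cite{GenNorm}; the new part is the query count. It matches, up to logarithms, the Euclidean upper and lower bounds of \cite{GLL}. Both statements are proved in Appendix \ref{app:dp}.

\section{Discretization Analysis for MMFLD}\label{sec:mf}
We now return to \eqref{eq:L}. Algorithm \ref{alg:mf} freezes the empirical measure and runs the discretized dynamics for one particle at a time. It is a finite-particle form of entropic fictitious play \cite{CRW}. Unlike the simultaneous update of \cite{GK}, it needs no functional inequality on $\X^N$.

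\begin{algorithm}[h]
\caption{Particle replacement}\label{alg:mf}
\begin{algorithmic}[1]
\STATE Draw $X^1,\dots,X^N$ independently from $\nu$.
\FOR{each of $k$ rounds}
\STATE Draw $Z$ by running Algorithm \ref{alg:filter} from $\nu$ with $f=F'(\mu_{\mathbf X})/\lambda$.
\STATE Choose $i\in[N]$ uniformly and set $X^i\gets Z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mf}
Suppose Assumptions \ref{as:ref} and \ref{as:F} hold, and every $F'(\mu)$ satisfies Assumption \ref{as:oracle}. Let $\kappa=G^2/(\lambda^2\alpha)$ and $\iota=\log((2+\kappa)/\varepsilon)$. The law $\mu_k^{(N)}$ produced by Algorithm \ref{alg:mf} satisfies, for all $k$ and $N$,
\begin{equation}\label{eq:mf}
\tfrac1N\cL^{(N)}(\mu_k^{(N)})-\cL_*\le e^{-k/N}\Big(\tfrac1N\cL^{(N)}(\nu^{\otimes N})-\cL_*\Big)+\frac{C_F}{2N}+\lambda\varepsilon,
\end{equation}
with the following number of queries per round:
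\begin{enumerate}[(i)]
\item $O((1+\kappa)\iota^2)$, if every $\hat\mu$ satisfies the mirror LSI with constant $\alpha$;
\item $O((1+\kappa)\iota(\iota+B/\lambda))$, if every $\hat\mu$ satisfies the mirror Poincar\'e inequality with constant $\alpha$ and every $F'(\mu)$ has oscillation at most $B$.
\end{enumerate}
Alternatively, suppose Assumption \ref{as:F} holds and $\nu$ and every $F'(\mu)$ satisfy the hypotheses of Corollary \ref{cor:md}. With the sampler of that corollary and $\Ot(1+G^2\Theta/\lambda^2)$ queries per round, up to logarithms of $k$, the output is within total variation $\varepsilon$ of a law satisfying \eqref{eq:mf}.
\end{theorem}

The proof is in Appendix \ref{app:mf}. Logarithmically many rounds per particle make the first term of \eqref{eq:mf} negligible, and oracle noise leaves no error floor. As an example, take the mean-matching objectives on the simplex (without the boundary potential) and on the spectraplex in \cite[Section 5]{GK}. Their first variations are convex, with Lipschitz constants independent of $d$. By Theorem \ref{thm:lsi}(ii), they are solved with $\Ot(1+\lambda^{-2})$ queries per particle in every dimension.

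\section{Conclusion}
We showed that constrained sampling, and mean-field optimization per particle, can be carried out at the query complexity of mirror descent. Two questions remain. The first is whether self-concordance and the term $GM\sqrt d$ can be removed from Theorem \ref{thm:sc}. The second is the arithmetic cost of the reference diffusions for specific mirror maps.

\appendix
\section{Related Work}\label{app:related}
\paragraph{MLD and constrained sampling.} Metropolis chains whose proposals are reversible for a reference measure are studied in \cite{HSV,KR}. Capdeville, Kim and Pal \cite{CKP} approximate MLD by a Gibbs sampler under regularity assumptions on $\phi$. The Poisson product of clipped estimates in Algorithm \ref{alg:filter} is the device used in \cite{CCDR}. What we add is the operator comparison with the diffusion, which rests on Davies' estimate \cite{Davies}. The weights in Theorem \ref{thm:sim} come from unbiased simulation of SDEs \cite{BK,HTT}, and the use of simulation as a sampler follows \cite{CCRZ}. The contraction behind Theorem \ref{thm:sc} is due to Ahn and Chewi \cite{AC}; we include a proof that covers nonsmooth $V$. Gu, Shi and Tian \cite{GST} propose to remove their warm start by proving entropic contraction for their sampler. We use a different sampler and do not settle that question.

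\paragraph{Mirror LSI and mean-field optimization.} Theorem \ref{thm:lsi}(i) is a Hessian analogue of the diameter bound for log-concave measures in \cite{FK}. Criteria based on curvature and on Lyapunov functions are given in \cite{KM,CKP}. Kook et al.\ \cite{Kook} separate particle error from sampling error by sampling the $N$-particle Gibbs measure. Nitanda \cite{Nit} shows that the particle error does not depend on the LSI constant. Given an inner sampler, our proof of \eqref{eq:mf} is a conditional gradient argument in the spirit of \cite{CRW}.

\section{Mirror LSI}\label{app:lsi}
\begin{proof}[Proof of Theorem \ref{thm:lsi}]
We use the localization theorem of \cite{FG}. Let $u_1,u_2$ be continuous on a compact convex set, and consider the log-concave probability measures on it with $\int u_1\,d\mu\ge0$. If $\int u_2\,d\mu\le0$ for those that are point masses or have a log-affine density on a segment, then $\int u_2\,d\mu\le0$ for all of them.

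Take $u_1=1-g^2$ and $u_2=g^2\log g^2-\frac2\alpha\Gamma(g)$. If $\int g^2d\mu\le1$, then $\int g^2\log g^2d\mu\le\Ent_\mu(g^2)$. By homogeneity in $g$, and by exhausting $\X$ with compact convex sets, it suffices to prove the LSI on segments.

Parametrize a segment as $x_t$ with $t\in[0,1]$, and put $w(t)=\frac{d^2}{dt^2}\phi(x_t)$. Along it $g'(t)^2\le w(t)\Gamma(g)$. So we need $\Ent_p(g^2)\le\frac2\alpha\int(g'^2/w)\,p$ for log-affine densities $p$ on $[0,1]$. Let $v(t)=\int_t^1p$. The hazard rate $p/v$ is nondecreasing by log-concavity, so
\begin{equation}\label{eq:hazard}
\log\frac1{v(t)}=\int_0^t\frac pv\le\frac{t\,p(t)}{v(t)}.
\end{equation}

(i) Let $m$ be the median of $p$. By the criterion of \cite{BG}, the best value of $2/\alpha$ is at most a universal multiple of
\[
\sup_{t>m}\ v(t)\log\frac1{v(t)}\int_m^t\frac wp
\]
plus the analogous quantity for the lower tail. For $m\le s\le t$, \eqref{eq:hazard} gives $p(s)\ge v(s)\log\frac1{v(s)}\ge\frac12v(t)\log\frac1{v(t)}$. Since $\int_0^1w\le D$, the supremum is at most $2D$. The lower tail is symmetric.

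(ii) The point $x_t=(1-t)x_0+tx_1$ is the image of $\mathrm{Ber}(t)$ under a classical or quantum channel. Data processing gives $D_\phi(x_s,x_t)\le\KL(\mathrm{Ber}(s)\sep\mathrm{Ber}(t))$. Letting $s\to t$ yields $w(t)\le1/(t(1-t))$.

Orient the segment so that $p$ is nonincreasing. Then $v(t)\le(1-t)p(t)$, and with \eqref{eq:hazard} this gives $(p/v)^2\ge w\log(1/v)$. Define $z(t)$ by $\Pr(Z>z(t))=v(t)$, where $Z$ is standard normal with density $\gamma$. We have $\gamma(z)/v=\E[Z\mid Z>z]\le\sqrt{2\log(1/v)}$, so $z'^2=p^2/\gamma(z)^2\ge w/2$. The Gaussian LSI now gives $\Ent_p(g^2)\le2\int(g'/z')^2p\le4\int(g'^2/w)\,p$.
\end{proof}

\section{Deferred Proofs and Results}
\subsection{Non-explosion}
\begin{lemma}\label{lem:explode}
Let $\X$ be bounded and $r\in C^\infty(\X)$. Assumption \ref{as:ref} holds in either of these cases: (i) $\nu$ has a bounded density and $|\nabla\phi|\to\infty$ at $\partial\X$; (ii) $\nabla^2\phi$ is uniformly positive definite, and the density of $\nu$, extended by zero, is $C^2$ on $\R^d$.
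\end{lemma}
\begin{proof}
By the recurrence criterion \cite[Section 1.6]{FOT}, it suffices to find compactly supported Lipschitz functions $\chi_R\uparrow1$ with $\int\Gamma(\chi_R)d\nu\to0$. Let $\chi(t)=\min\{1,(2-t)_+\}$.

In case (i), take $\chi_R=\chi(\|\nabla\phi\|_\infty/R)$. Since $\Gamma(\partial_i\phi)=\partial_{ii}\phi$, we have $\Gamma(\chi_R)\le R^{-2}\sum_i\partial_{ii}\phi\,\mathbf 1\{|\partial_i\phi|\le2R\}$. The $i$th summand integrates to at most $4R$ along each line parallel to $e_i$, so the energy is $O(1/R)$.

In case (ii), take $\chi_R=1-\chi(R\operatorname{dist}(\cdot,\partial\X))$. Then $\Gamma(\chi_R)=O(R^2)$ is supported on a layer of vanishing volume, on which the density is $O(R^{-2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}\label{app:filter}
Set $\delta=(c\varepsilon/(1+\kappa))^2$, $\ell=\log(1/\delta)$, $h=1/(16G^2\ell)$ and $\beta=\min\{1,\alpha h\}$. Then $\delta\le16c\varepsilon\beta$ and $1/\beta=O((1+\kappa)\iota)$. Normalize $f$ so that $\pi=e^{-f}\nu$. In this proof, unmarked norms and inner products are those of $L^2(\pi)$.

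Let $Q_t$ be the semigroup of the MLD with potential $r+f$. This diffusion is the Girsanov transform of the reference diffusion by a martingale with bracket at most $G^2t/2$. It is therefore non-explosive, and it is $\pi$-reversible with form $\int\Gamma\,d\pi$ \cite[Section 6.3]{FOT}. Under the transformed law, the exponential martingale inequality shows that the likelihood ratio at time $h$ exceeds $e$ with probability at most $e^{-1/(2G^2h)}\le\delta$. Hence, for a nonnegative kernel $B$ and every $x$,
\begin{equation}\label{eq:girsanov}
Q_h(x,\cdot)\le eP_h(x,\cdot)+B(x,\cdot),\qquad B(x,\X)\le\delta.
\end{equation}

\paragraph{Step 1: splitting the kernel.} Put $u_\xi(x,y)=f_\xi(y)-f_\xi(x)$ and $u=\E u_\xi$. Let $w$ be the mean of $u_\xi$ clipped to $[-1,1]$. The acceptance probability is $a=\frac12e^{-(1+w)/2}\in[\frac1{2e},\frac12]$. Let $\mathsf M$ be the transition kernel, and $\mathsf n(dx,dy)=\pi(dx)P_h(x,dy)a(x,y)$.

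Since $P_h$ is $\nu$-reversible and $w$ is antisymmetric, the transpose of $\mathsf n$ is $e^{w-u}\mathsf n$. Thus $\mathsf s=\min\{1,e^{w-u}\}\mathsf n$ is symmetric. Define
\[
R(x,dy)=(1-e^{w-u})_+\,a(x,y)P_h(x,dy),\qquad S=\mathsf M-R.
\]
The kernel $S$ is self-adjoint and sub-Markov, and it holds with probability at least $1/2$. So $0\preceq S\preceq I$, and
\begin{equation}\label{eq:formS}
\ip g{(I-S)g}=\frac12\iint(g(x)-g(y))^2\,d\mathsf s+\int g^2\,R1\,d\pi.
\end{equation}

\paragraph{Step 2: $\|R\|\le\delta$.} Davies' estimate \cite{Davies} says that if $\Gamma(\zeta)\le b^2$, then the kernel $e^{\zeta(y)-\zeta(x)}P_h(x,dy)$ has norm at most $e^{b^2h}$ on $L^2(\nu)$. It passes from bounded to unbounded $\zeta$ by truncation and Fatou's lemma. Take $\zeta=\pm\theta f_\xi+f/2$ and conjugate by the isometry $g\mapsto e^{-f/2}g$ from $L^2(\pi)$ to $L^2(\nu)$. This shows that $e^{\pm\theta u_\xi}P_h$ has norm at most $e^{(\theta+1/2)^2G^2h}$ on $L^2(\pi)$. For $\theta=4\ell$,
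\[
(1-e^{w-u})_+\le|u-w|\le\E(|u_\xi|-1)_+\le e^{-\theta}\,\E\big(e^{\theta u_\xi}+e^{-\theta u_\xi}\big).
\]
Therefore $\|R\|\le2\exp(-4\ell+(4\ell+\frac12)^2/(16\ell))\le\delta$.

\paragraph{Step 3: comparison with the diffusion.} The measure $\pi(dx)Q_h(x,dy)$ is symmetric. By \eqref{eq:girsanov}, it is at most $2e^2(\mathsf s+\pi R)+\pi B$, where $\pi R$ stands for $\pi(dx)R(x,dy)$. On the set $\{|g(x)|\ge|g(y)|\}$ we have $(g(x)-g(y))^2\le4g(x)^2$. Hence
\begin{align*}
\ip g{(I-Q_h)g}&\le\iint_{|g(x)|\ge|g(y)|}(g(x)-g(y))^2\,\pi(dx)Q_h(x,dy)\\
&\le2e^2\Big(\iint(g(x)-g(y))^2d\mathsf s+4\int g^2R1\,d\pi\Big)+4\delta\|g\|^2.
\end{align*}
By \eqref{eq:formS}, this is at most $60\ip g{(I-S)g}+4\delta\|g\|^2$. Since $S^2\preceq S$, we obtain
\begin{equation}\label{eq:compare}
\|Sg\|^2\le(1+\delta)\|g\|^2-\tfrac1{60}\ip g{(I-Q_h)g}.
\end{equation}

\paragraph{Step 4: the Poincar\'e case.} The densities $\rho_n=d\mu_n/d\pi$ obey $\rho_{n+1}=S\rho_n+R^*\rho_n$. As $S1=1-R1$,
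\[
\rho_{n+1}-1=S(\rho_n-1)-R1+R^*\rho_n.
\]
For centered $g$, the Poincar\'e inequality gives $\ip g{(I-Q_h)g}\ge\frac\beta2\|g\|^2$. With $e_n=\|\rho_n-1\|$ and $c$ small, \eqref{eq:compare} and Step 2 yield
\[
e_{n+1}\le(1-\beta/240+2\delta)e_n+2\delta\le(1-\beta/500)e_n+2\delta.
\]
Thus $e_n\le e^{-\beta n/500}e_0+1000\delta/\beta$, and the last term is at most $\varepsilon/2$. This proves (ii).

\paragraph{Step 5: the LSI case.} Let $z_n=\log\|\rho_n\|^2$. Since $\rho_0=e^f/\E_\pi e^f$, Herbst's inequality gives $z_0\le\log\E_\pi e^{2(f-\E_\pi f)}\le2\kappa$. Apply hypercontractivity \cite[Section 5.2]{BGL} with $p=1+e^{-\beta}$, and interpolate between $L^1$ and $L^2$:
\[
\ip{\rho_n}{Q_h\rho_n}=\|Q_{h/2}\rho_n\|^2\le\|\rho_n\|_{L^p(\pi)}^2\le\|\rho_n\|^2e^{-z_n\tanh(\beta/2)}.
\]
Now \eqref{eq:compare} and Step 2 give $z_{n+1}\le z_n-c_1\min\{1,\beta z_n\}+3\delta$ for a universal $c_1>0$. While $z_n\ge1$, the term $3\delta$ is at most half the decrease. So $z_n\le1$ for some $n=O(\kappa+\beta^{-1}\log(2/\beta))$. Applying Step 4 from that time on proves (i). \qed

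\subsection{Proofs of Corollary \ref{cor:md} and Proposition \ref{prop:lower}}\label{app:md}
\begin{proof}[Proof of Corollary \ref{cor:md}]
The function $\tilde\psi(z)=\inf\{\psi(x)+\psi(y):x-y=z\}$ is $\frac12$-strongly convex on $K-K$, with values in $[0,2\Theta]$. Fix $x_0\in K$, and let $\phi$ be a mollification of $18\tilde\psi((\cdot-x_0)/3)$. Near $x_0+2(K-K)$, the function $\phi$ is smooth and $1$-strongly convex, with values in $[0,36\Theta]$. For $x\in K$ and $v\in K-K$, both $x\pm v$ lie in that set. Convexity then gives $|\ip{\nabla\phi(x)}v|\le36\Theta$. So Theorem \ref{thm:lsi}(i) applies with $D=72\Theta$. Strong convexity gives $\Gamma(f_\xi)\le G^2$.

Replace $\nu$ by the law $\nu'$ of $(1-\eta)Z+\eta Z'$. Here $Z\sim\nu$, and $Z'$ is independent with a $C^\infty$ log-concave density supported in $\operatorname{int}K$. The density of $\nu'$ is log-concave and $C^\infty$ on $\R^d$, so Lemma \ref{lem:explode}(ii) applies on $\X=\{\nu'>0\}$. As $\eta\to0$, $\nu'\to\nu$ in total variation. The oscillation of $f$ is at most $G\operatorname{diam}K$, so the targets also converge, uniformly in $f$. Now apply Theorem \ref{thm:filter}(i), whose cost does not depend on $\eta$.

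For the last claim, use Theorem \ref{thm:lsi}(ii), Lemma \ref{lem:explode}(i) and Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(i) Let $f=\ip\theta\cdot$ with $\theta$ uniform on the sphere of radius $G$. Under the target $N(-\theta,I)$, the event $A=\{|X|\le2\sqrt d,\ \ip\theta X\le-G^2/2\}$ has probability at least $0.9$. Stop the algorithm after $n$ queries, where $n$ is ten times its expected cost. Its output then satisfies $A$ with probability at least $0.7$.

Let $\Pi$ project onto the span of the query directions and the output. Given the answers so far, the unobserved component of $\theta$ is rotationally invariant. Hence $\E|\Pi\theta|^2\le G^2(n+1)/d$. On $A$ we have $|\Pi\theta|^2\ge G^4/(16d)$. Markov's inequality gives $0.7\le16(n+1)/G^2$.

(ii) Let $f_\xi(x)=\xi Gx$, where $\xi\in\{\pm1\}$ has mean $\pm1/G$. The two targets are at total variation distance more than $0.4$. Each query contributes $O(G^{-2})$ to the KL divergence between the two transcripts. Pinsker's inequality concludes the proof.
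\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}\label{app:sim}
We use standard properties of self-concordant functions \cite{Nes}. The conjugate $\phi^*$ is $M$-self-concordant on $\R^d$. Also $M^2D_\phi(z,x)\ge t-\log(1+t)$ for $t=M\,\nabla^2\phi(x)[z-x,z-x]^{1/2}$. Let $z$ range over a fixed closed ball in $\X$. Then $D_\phi(z,x)=O(1+|\nabla\phi(x)|)$, and so
\begin{equation}\label{eq:growth}
\nabla^2\phi(x)\preceq C_\phi(1+|\nabla\phi(x)|)^2I
\end{equation}
for a constant $C_\phi$ depending on $\phi$. Thus the coefficients of \eqref{eq:mld} grow at most linearly in $Y$. By Girsanov's theorem the equation has a unique weak solution, which has densities at positive times.

Fix $p\ge2$ and split $[0,T]$ into $n=\lceil CT(G^2p+M^2(d+p))\rceil$ steps of length $h$. We simulate each step, from any starting point, with error $O(e^{-p})$ and $O(G\sqrt{ph})$ queries. Taking $p$ to be a large multiple of the logarithm in the theorem gives total error at most $\varepsilon$. The total cost is $O(G\sqrt{pTn})$, which is within the stated bound.

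\paragraph{Step 1: localization.} Choose affine dual coordinates in which the step starts at $0$ and $\nabla^2\phi^*(0)=I$. The dual equation is $dY=b(Y)dt+\sigma(Y)dB$, where $\sigma=\sqrt2[\nabla^2\phi^*]^{-1/2}$, $b=\E b_\xi$ and $b_\xi=-\nabla V_\xi\circ\nabla\phi^*$. On $\{|y|\le1/(2M)\}$, self-concordance gives
\[
cI\preceq\sigma\preceq CI,\qquad\|\partial_v\sigma\|_{\rm op}\le CM|v|,\qquad|b_\xi|\le2G.
\]
Compose $\sigma$ with a smooth $1$-Lipschitz map into this ball that fixes $\{|y|\le1/(4M)\}$, and set $b_\xi=0$ outside the smaller ball. The bounds now hold on all of $\R^d$.

It\^o's formula gives $\|\int_0^h\sigma\,dB\|_{L^p}^2\le Ch(d+p)$, and our choice of $h$ gives $2Gh\le1/(8M)$. By Doob's inequality, the process leaves the smaller ball with probability at most $e^{-p}$. It therefore suffices to simulate the modified equation. In this proof $Q_t$ denotes its semigroup, and $P_t$ denotes that of $dZ=\sigma(Z)dB$, with $Z_0=0$ and filtration $(\mathcal F_t)$.

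\paragraph{Step 2: derivative weights.} Let $J_{s,u}=\partial Z_u/\partial Z_s$ and
\[
U_{s,t}=\frac1{t-s}\int_s^tJ_{s,u}^\top\sigma(Z_u)^{-1}dB_u.
\]
For bounded Borel $g$, the Bismut--Elworthy--Li formula \cite{EL} states that $\nabla P_{t-s}g(Z_s)=\E[g(Z_t)U_{s,t}\mid\mathcal F_s]$.

For $\mathcal F_s$-measurable $v$, the vector $v_u=J_{s,u}v$ solves $dv_u=(\partial_{v_u}\sigma)(Z_u)\,dB_u$. By It\^o's formula and Gr\"onwall's inequality,
\[
\E[|v_u|^p\mid\mathcal F_s]^{1/p}\le e^{CM^2(d+p)h}|v|\le2|v|.
\]
The Burkholder--Davis--Gundy inequality, whose constant is $O(\sqrt p)$, then gives
\begin{equation}\label{eq:bel}
\E\big[|\ip v{U_{s,t}}|^p\mid\mathcal F_s\big]^{1/p}\le C|v|\sqrt{p/(t-s)}.
\end{equation}

Let $\mathcal B=b\cdot\nabla$. For smooth compactly supported $g$, It\^o's formula gives $Q_hg=P_hg+\int_0^hQ_t\mathcal BP_{h-t}g\,dt$. By the derivative formula, this identity extends to bounded Borel $g$, and $\|\mathcal BP_sg\|_\infty\le CGs^{-1/2}\|g\|_\infty$. We may therefore iterate, and the remainder tends to zero:
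\begin{equation}\label{eq:duhamel}
Q_hg=P_hg+\sum_{k\ge1}\int_{0<t_k<\dots<t_1<h}P_{t_k}\mathcal BP_{t_{k-1}-t_k}\cdots\mathcal BP_{h-t_1}g\;dt_1\cdots dt_k.
\end{equation}

\paragraph{Step 3: rejection sampling.} Draw one path of $Z$. Set $t_0=h$ and $t_j=t_{j-1}-s_j$, where the $s_j$ are independent with density $1/(2\sqrt{hs})$ on $(0,h)$. Define
\[
w_j=2\sqrt{hs_j}\,\ip{b_{\xi_j}(Z_{t_j})}{U_{t_j,t_{j-1}}},\qquad\Sigma=\sum_{k\ge1:\ t_k>0}w_1\cdots w_k.
\]
Each $w_j$ costs at most one directional query, and the expected number of positive $t_j$ is $O(1)$.

Given the times, condition successively on $\mathcal F_{t_1},\mathcal F_{t_2},\dots$. By the derivative formula and \eqref{eq:duhamel},
\[
\E[(1+\Sigma)g(Z_h)]=Q_hg(0).
\]
The same conditioning and \eqref{eq:bel} show that the $k$th term of $\Sigma$ has $L^p$ norm at most $\eta^k$, where $\eta=CG\sqrt{ph}$. Our choice of $h$ makes $\eta\le1/(2e)$, so $\|\Sigma\|_{L^p}\le2\eta$.

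Let $q=2e\eta$. With probability $q$, compute $\Sigma$ and set $W=1+\Sigma/q$. Otherwise set $W=1$. Then $\E[Wg(Z_h)]=Q_hg(0)$ and $\E|W-1|^p\le e^{-p}$. If $\overline W$ is $W$ clipped to $[0,2]$, it follows that $\E|W-\overline W|\le e^{-p}$.

Accept $Z_h$ with probability $\overline W/2$, and otherwise repeat. This takes $O(1)$ trials and $O(q)$ queries. The accepted point has law within $O(e^{-p})$ of $Q_h(0,\cdot)$ in total variation. \qed

\subsection{Proof of Theorem \ref{thm:sc}}\label{app:sc}
By Theorem \ref{thm:sim} and Pinsker's inequality, it is enough to prove
\begin{equation}\label{eq:evi}
\KL(\operatorname{Law}(X_T)\sep\pi)\le\frac{\alpha D_0}{e^{\alpha T}-1}.
\end{equation}
Let $\mu_k$ be the law of $X$ after $k$ independent exponential times of rate $\gamma$, and let $\tilde\mu_k=(\nabla\phi)_\sharp\mu_k$. For large $\gamma$, every $\tilde\mu_k$ has a finite second moment, by \eqref{eq:growth}. Let $\mathcal C_k$ be the infimum of $\E D_\phi(Z,X)$ over couplings of $Z\sim\pi$ and $X\sim\mu_k$. Thus $\mathcal C_0=D_0$.

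Fix $k\ge1$. Let $\zeta$ be a convex Brenier potential with $(\nabla\zeta)_\sharp\tilde\mu_k=\pi$. It can be taken Lipschitz because $\X$ is bounded. Put $u=\phi^*-\zeta$. For $y=\nabla\phi(x)$, we have $D_\phi(z,x)\ge\phi(z)-\zeta^*(z)+u(y)$, with equality at $z=\nabla\zeta(y)$. So this coupling is optimal, and
\begin{equation}\label{eq:dynkin}
\mathcal C_k-\mathcal C_{k-1}\le\int u\,d(\tilde\mu_k-\tilde\mu_{k-1})\le\frac1\gamma\int\mathcal Au\,d\tilde\mu_k.
\end{equation}
Here $\mathcal Au=\Tr(\nabla^2\phi(x)\nabla^2u)-\ip{\nabla V(x)}{\nabla u}$, with Hessians in the sense of Alexandrov.

To justify the second inequality, note that Dynkin's formula at an exponential time gives equality for $\phi^*$ and for mollifications of $\zeta$. Their gradients are bounded, so the martingale terms are square integrable. The trace term for the mollified $\zeta$ is nonnegative and converges a.e., so Fatou's lemma applies.

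Write $z=\nabla\zeta(y)$. The Monge--Amp\`ere equation \cite{McC} gives, $\tilde\mu_k$-a.e.,
\[
\log\frac{\mu_k}\pi(x)=V(x)-V(z)+\log\det\big(\nabla^2\phi(x)\nabla^2\zeta(y)\big)\le V(x)-V(z)+\Tr\big(\nabla^2\phi(x)\nabla^2\zeta(y)\big)-d.
\]
Since $\nabla u(y)=x-z$ and $\nabla^2\phi(x)\nabla^2\phi^*(y)=I$, we get
\[
\mathcal Au\le-\log\frac{\mu_k}\pi(x)-D_V(z,x)\le-\log\frac{\mu_k}\pi(x)-\alpha D_\phi(z,x).
\]
By \eqref{eq:dynkin}, $(1+\alpha/\gamma)\mathcal C_k+\gamma^{-1}\KL(\mu_k\sep\pi)\le\mathcal C_{k-1}$. The KL divergence is nonincreasing in $k$, so iterating gives
\[
\big((1+\alpha/\gamma)^k-1\big)\KL(\mu_k\sep\pi)\le\alpha D_0.
\]
Take $\gamma=k/T$ and let $k\to\infty$. Lower semicontinuity of the KL divergence gives \eqref{eq:evi}. \qed

\subsection{Proofs of Lemma \ref{lem:barrier} and Corollary \ref{cor:dp}}\label{app:dp}
We use three facts about a log-concave density $e^{-V}$ on $\R^m$.
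\begin{enumerate}[(a)]
\item The third central moment of a linear function is at most $2\Var^{3/2}$ in absolute value \cite{BE}.
\item $\Var(V)\le m$ \cite{FMW}.
\item If $V$ is $a$-strongly convex in $\|\cdot\|$, then $L$-Lipschitz functions are sub-Gaussian with variance proxy $L^2/a$ \cite{BL}.
\end{enumerate}
Integration by parts also gives $\E\ip{\nabla V(X)}{X-z}\le m$ for $z$ in the support. Under Assumption \ref{as:md}, strong convexity gives $\operatorname{diam}K\le\sqrt{8\Theta}$.

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
We use a weighted form of the entropic barrier of \cite{BE}. Let $\phi$ be the conjugate of
\[
\phi^*(y)=\log\int_Ke^{\ip yx}(2\Theta-\psi(x))^d\,dx.
\]
The derivatives of $\phi^*$ are the cumulants of the density $p_y\propto e^{\ip yx}(2\Theta-\psi)^d$, whose potential is $a$-strongly convex.

By (a), $\phi^*$ is $1$-self-concordant. Hence so is $\phi$, and $\phi\to\infty$ at $\partial K$. By (c), $\nabla^2\phi^*[\theta,\theta]\le\|\theta\|_*^2/a$, so $\phi$ is $a$-strongly convex. Finally, $\Gamma(\phi)=\Var_{p_y}\ip yX$ at $y=\nabla\phi(x)$. The density $p_y$ is a marginal of the density proportional to $e^{\ip yx}$ on the convex set $\{(x,z)\in K\times\R^d:|z|\le2\Theta-\psi(x)\}$. So (b) gives $\Gamma(\phi)\le2d$.

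For $V_\xi=f_\xi+\phi$, we have $\alpha=1$ and $\Gamma(V_\xi)\le2G^2/a+4d$. At the minimizer $x_0$ of $\phi$,
\[
D_0=\E_\pi\phi-\phi(x_0)\le d+G\operatorname{diam}K\le d+2\sqrt{dG^2/a}.
\]
Theorem \ref{thm:sc} therefore uses $\Ot(G^2/a+d)$ directional queries.

It remains to replace these by value queries. Substitute $f_\xi((1-\eta)x+\eta Z')$ for $f_\xi(x)$, where $Z'$ has a smooth density supported in $\operatorname{int}K$ and is redrawn with $\xi$. This preserves convexity and the Lipschitz bound. It changes the target arbitrarily little, uniformly in $f$. The new mean potential has a $\Lambda$-Lipschitz gradient for a known $\Lambda$.

By convexity, a difference quotient with increment $t$ in direction $v$ is at least the directional derivative. The excess has mean at most $\Lambda t|v|^2/2$. Choosing $t$ small, depending on $x$ and $v$, makes the $L^1$ error in each $w_j$ as small as we wish. The values $w_j$ and their number are tight uniformly in $f$. So the $L^1$ error in the bounded weight $\overline W$, and with it the added total variation error, can be made arbitrarily small.
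\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dp}]
We follow the regularized exponential mechanism of \cite{GLL,GenNorm}, with the barrier of Lemma \ref{lem:barrier} as regularizer. Set $\kappa=\min\{cn^2\varepsilon^2/\log(1/\delta),\,nd\}$. If $\kappa<d$, any fixed point of $K$ meets the risk bound. Otherwise let $k=\sqrt{\kappa a}/G$, and let $\hat f$ be the empirical loss. By the lemma, we can sample $X\sim e^{-k\hat f-\phi}$ to error $\delta/(10n)$ with $\Ot(\kappa)$ queries. This error adds at most $\delta/2$ to the privacy parameter and $O(G\sqrt\Theta/n)$ to the risk. So we may analyze an exact sample.

For neighboring datasets, the log-likelihood ratio $g$ is $2kG/n$-Lipschitz. By (c), it is sub-Gaussian with variance proxy $s^2=4\kappa/n^2$. Since $\E e^{-g}=1$, its mean is at most $s^2/2$. For small $c$ this gives $\Pr(g>\varepsilon)\le\delta/2$, which proves privacy.

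A self-concordant barrier with $\Gamma(\phi)\le2d$ satisfies $\ip{\nabla\phi(x)}{z-x}\le2d$ for $z\in K$ \cite{Nes}. Combined with integration by parts, this gives $\E\hat f(X)-\hat f(z)\le3d/k$.

To bound the generalization error, interpolate linearly between the potentials of two neighboring datasets. The derivative of an expected loss along this path is a covariance, which (c) bounds by $2kG^2/(na)$. Exchanging one sample for an independent copy bounds the expected generalization error by the same quantity. The excess risk is thus at most
\[
\frac{3d}k+\frac{2kG^2}{na}=O\Big(G\sqrt\Theta\Big(\sqrt{\frac d\kappa}+\frac1n\sqrt{\frac\kappa d}\Big)\Big),
\]
and substituting $\kappa$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mf}}\label{app:mf}
Let $\rho$ be the conditional law of the new point $Z$ in a round, given the past. Theorem \ref{thm:filter} gives $\KL(\rho\sep\hat\mu_{\mathbf X})\le\varepsilon$ at the stated cost. In case (ii) this uses $d\nu/d\hat\mu_{\mathbf X}\le e^{B/\lambda}$.

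Label each particle with the value of $\KL(\rho\sep\nu)$ in the round that created it, and give the initial particles the label $0$. Write $c_i$ for the current labels, and set
\[
\Phi=F(\mu_{\mathbf X})+\frac\lambda N\sum_{i=1}^Nc_i.
\]
For any $\mu$, the Gibbs variational principle and the convexity of $F$ give
\begin{align*}
\int F'(\mu_{\mathbf X})\,d(\rho-\mu_{\mathbf X})+\lambda\KL(\rho\sep\nu)&\le\int F'(\mu_{\mathbf X})\,d(\mu-\mu_{\mathbf X})+\lambda\KL(\mu\sep\nu)+\lambda\varepsilon\\
&\le\cL(\mu)-F(\mu_{\mathbf X})+\lambda\varepsilon.
\end{align*}
Apply Assumption \ref{as:F} with $t=1/N$, average over $Z$ and $i$, and take the infimum over $\mu$:
\[
\E[\Phi_{k+1}\mid\text{past}]\le\Phi_k-\frac1N(\Phi_k-\cL_*-\lambda\varepsilon)+\frac{C_F}{2N^2}.
\]
Since $\E\Phi_0=\frac1N\cL^{(N)}(\nu^{\otimes N})$, the quantity $\E\Phi_k-\cL_*$ is at most the right side of \eqref{eq:mf}.

It remains to show that $\KL(\mu_k^{(N)}\sep\nu^{\otimes N})\le\sum_i\E c_i$. Fix the sequence of chosen indices, and list the surviving particles in order of creation. Given the earlier survivors, the law of each particle is a mixture of its laws given the entire past at its creation. The chain rule and convexity of the KL divergence prove the inequality for this index sequence. Averaging over index sequences, again by convexity, proves \eqref{eq:mf}.

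For the last claim, run the sampler of Corollary \ref{cor:md} with error $\varepsilon/k$ in each round. Couple the algorithm with the one that uses exact samples from $\hat\mu_{\mathbf X}$, to which the argument above applies. \qed

\end{document}
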